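\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,hyperref}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{claim}{Claim}
\newenvironment{proof}[1][]{\noindent{\bf Proof #1:\;}}{\hfill$\Box$\medskip}

\title{Gradient Boosting with Greedy Trees Need Not Have a Vanishing Learning Rate Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient boosting with a small learning rate is usually regarded as the discretization of a continuous path. Such a path is known to exist for trees with softened, randomized splits. The case of the greedy trees used in practice has remained open. We show that the path can fail to exist for every depth at least two. For an open set of data distributions, with the product of learning rate and number of trees held fixed, every interval $[\nu/10,\nu]$ with $\nu$ small contains a learning rate at which boosting recovers $99\%$ of the signal and another at which it recovers at most $1\%$. For stumps and exactly optimized trees we prove that the fitted values always converge, including in round robin schemes with arbitrary order, at a sharp square root rate. Both results come from viewing boosting as an incremental method.
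\end{abstract}

\section{Introduction}
\subsection{Context and motivation}
Gradient boosting \cite{friedman,xgboost} repeatedly fits a regression tree to the current residuals and adds it to the predictor, multiplied by a learning rate $\nu$. A common working principle is that, once $\nu$ is small, only the product of $\nu$ and the number of trees matters. It amounts to a positive answer to the following question.
\begin{quote}
Does the predictor built from $\lfloor t/\nu\rfloor$ trees converge as $\nu\to0$?
\end{quote}
Dombry and Duchamps \cite{dd1} call such a limit infinitesimal gradient boosting. They identify the discontinuity of greedy splitting as an obstacle, and obtain the limit after replacing the best split by a random one drawn from a softmax distribution. The subsequent theory \cite{dd2,dd3} concerns this modified algorithm. This leaves the question unanswered for Friedman's algorithm, which uses the greedy trees of \cite{cart}.

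We answer it using an idea from Pauwels' analysis of sampling without replacement \cite{pauwels}. There, a pass through several discontinuous update rules is treated as one perturbed step of their sum, each rule being evaluated at its own nearby point. The argument needs neither randomness nor continuity, so it applies to hard splits.

\subsection{Problem setting}
Let $(X_i,Y_i)_{i\le n}$ be a sample. We identify a predictor $F$ with $(F(X_i))_{i\leq n}\in\RR^n$ and set $\langle u,v\rangle=\frac1n\sum_iu_iv_i$. The empirical risk and its negative gradient are
\[
J(F)=\frac1n\sum_{i=1}^n\ell(Y_i,F_i),\qquad g(F)_i=-\ell'(Y_i,F_i),
\]
where derivatives of $\ell$ refer to its second argument. The square loss is $\ell(y,z)=(y-z)^2/2$. Given $g\in\RR^n$, a \emph{learner} selects an orthogonal projection $P$ and returns $Pg$. For a tree, $P$ averages over leaves. We distinguish two selection rules.

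\textbf{Exact learners:} $P$ maximizes $\|Pg\|$ over a fixed finite family $\cP$. Examples are stumps (trees of depth one), best trees of a given size, and componentwise least squares.

\textbf{Greedy trees of depth $D$:} starting at the root, each node of depth less than $D$ is given a split of maximal \emph{gain}, the gain being the immediate decrease in the squared error of the fit to $g$.

\begin{center}
\fbox{\begin{minipage}{0.92\linewidth}
\textbf{Algorithm 1.} Input: learners $1,\dots,m$, initial predictor $F_0$, rate $\nu\in(0,1]$.\\
For each epoch $K\in\NN$, choose a permutation $\pi_K$ and set $G_{K,0}=F_K$.\\
For $i=1,\dots,m$, let $h_{K,i}$ be the output of learner $\pi_K(i)$ on $g(G_{K,i-1})$ and set
\[G_{K,i}=G_{K,i-1}+\nu h_{K,i}.\]
Set $F_{K+1}=G_{K,m}$.
\end{minipage}}
\end{center}
We write $F^\nu(t)$ for the piecewise affine path with $F^\nu(K\nu)=F_K$. All statements hold for arbitrary permutations and arbitrary tie breaking. Two cases are of particular interest.

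\textbf{Ordinary gradient boosting:} $m=1$. For the square loss and greedy trees this is exactly the algorithm of \cite{friedman}.

\textbf{Round robin boosting:} one learner per feature, as in explainable boosting machines \cite{lou,nori}, where a small learning rate is meant to make the order of the features irrelevant.

\subsection{Contributions}
\begin{itemize}
\item For every $D\ge2$, least squares boosting with greedy trees has no limit on an open set of data. Its normalized excess risk at a fixed time oscillates between almost $0$ and almost $1$ as $\nu\to0$ (Theorem \ref{th:main}). The same holds with high probability for i.i.d.\ samples, and for the logistic loss with Newton leaf values.
\item For exact learners the limit exists on every sample and does not depend on the order of the learners. The error is $O(\sqrt\nu)$. For the square loss the bound is explicit, uniform in time and sharp in $\nu$ (Section \ref{sec:exact}).
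\end{itemize}
In particular, the fitted values of least squares boosting with greedy trees of depth $D$ converge on all samples if and only if $D=1$.

\subsection{Relation to existing literature}
The vanishing learning rate limit was obtained for linear learners in \cite{de} and for softmax trees in \cite{dd1}, with error $O(\sqrt\nu)$ in probability in the latter case. Both proofs use a Lipschitz vector field. We are not aware of an earlier result, positive or negative, for greedy trees of depth at least two.

The small step behavior of forward stagewise regression, a close relative of boosting with stumps, is studied in \cite{lars,rosset,monotone,zhao}, see also the account in \cite{tibshirani}. Freund, Grigas and Mazumder \cite{freund} observed that boosting in linear regression is a subgradient method on the residuals. Section \ref{sec:exact} combines this observation with the incremental viewpoint of \cite{pauwels}, which itself builds on \cite{nedic,bhs}. Its other tools are standard: monotonicity \cite{brezis} and a Hessian weighted distance of the kind used in \cite{mielke}.

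Our main contribution is the negative result. Discontinuous equations can have several solutions \cite{filippov}, but this alone does not make a given scheme diverge, still less on an open set of data. Our construction uses the expanding cycles of best response dynamics \cite{shapley,gh}, the reflection estimate of \cite{hr} and staircase polynomials \cite{abbe}. A related effect is described in \cite{drivas} for singular ODEs, where the solution leaving a singularity depends periodically on the logarithm of a regularization parameter.

\subsection{Preliminary results}
The following condition is in force throughout. It is condition (A1) of \cite{dd1} and covers the square, logistic and exponential losses.
\begin{assumption}\label{ass:loss}
For each $y$, the function $\ell(y,\cdot)$ is nonnegative and has a positive, locally Lipschitz second derivative.
\end{assumption}
The next claim, proved in Appendix \ref{app:exact}, holds for any learners.
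\begin{claim}\label{cl:bound}
For each $T>0$ and all small enough $\nu$, the vectors $G_{K,i}$ and $h_{K,i}$ with $K\nu\le T$ are bounded independently of $\nu$ and of the run. For the square loss and any $\nu\le1$,
\[\nu\sum_{K,i}\|h_{K,i}\|^2\le\|Y-F_0\|^2.\]
\end{claim}

\section{Quantitative analysis for exact learners}\label{sec:exact}
\begin{assumption}\label{ass:exact}
Each learner $j$ is exact, with family $\cP_j$. We set
\[\varphi_j(u)=\tfrac12\max_{P\in\cP_j}\|Pu\|^2,\qquad\Phi=\varphi_1+\dots+\varphi_m.\]
\end{assumption}
Each $\varphi_j$ is convex. The output of learner $j$ on $u$ is the gradient of a quadratic attaining the maximum, so it belongs to $\partial\varphi_j(u)$. An epoch is therefore an incremental pass over the subgradients of the terms of $\Phi$. The following claim, proved in Appendix \ref{app:exact}, bounds the cost of evaluating them at different points.

\begin{claim}\label{cl:main}
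Under Assumption \ref{ass:exact}, let $F,\tilde F$ be the paths of two runs with rates at most $\nu$. Let $S(t)$ and $\tilde S(t)$ be the values of $\sum_i\|h_{K,i}\|$ in their respective epochs at time $t$. If $g$ is $\Lambda$-Lipschitz on a convex set containing these epochs, then for almost every $t$
\begin{equation}\label{eq:mono}
\Big\langle \tfrac{d}{dt}(F-\tilde F),\,g(F)-g(\tilde F)\Big\rangle\ge-\Lambda\nu\,(S+\tilde S)^2 .
\end{equation}
\end{claim}

\subsection{General losses}
\begin{corollary}\label{cor:general}
Under Assumption \ref{ass:exact}, the inclusion $\dot F\in\partial\Phi(g(F))$, $F(0)=F_0$, has a unique locally Lipschitz solution $F^0$. For each $T$ there is $C$ such that every run with small enough $\nu$ satisfies
\[\sup_{t\le T}\|F^\nu(t)-F^0(t)\|\le C\sqrt\nu .\]
\end{corollary}

\subsection{Square loss}
\begin{corollary}\label{cor:square}
Under Assumption \ref{ass:exact}, for the square loss and all $\nu\le1$,
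\[\sup_{t\ge0}\|F^\nu(t)-F^0(t)\|\le\sqrt{8m\nu}\;\|Y-F_0\| .\]
\end{corollary}
\begin{proposition}\label{prop:sharp}
Let $\nu=1/M$ with $M$ a positive integer. There is a sample with $\|Y\|=1$ on which least squares boosting with stumps, with $m=1$ and $F_0=0$, satisfies $\|F^\nu(1)-F^0(1)\|\ge\sqrt\nu/5$.
\end{proposition}

\subsection{Discussion on the obtained rates}
Exact learners are discontinuous, yet they attain the rate proved in \cite{dd1} for softmax trees. For round robin least squares boosting with stumps, Corollary \ref{cor:square} shows that the order of the features changes the fit by at most $2\sqrt{8m\nu}\,\|Y-F_0\|$, however long the training.

These statements concern fitted values. They extend to any test point at which the value of a function in the span of the learners is determined by its values on the sample. Unlike \cite{dd1}, this section does not treat Newton leaf values for nonquadratic losses.

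\subsection{Proofs for the obtained estimates}
\begin{proof}[of Corollary \ref{cor:general}]
Take two runs as in Claim \ref{cl:main}. By Claim \ref{cl:bound}, on $[0,T]$ they stay in a fixed ball and $S,\tilde S$ are bounded. Put $\Delta=F-\tilde F$, $H=\mathrm{diag}(\ell''(Y_i,F_i))$ and $E=\langle H\Delta,\Delta\rangle$. By Assumption \ref{ass:loss}, $H$ is Lipschitz in $t$, $\|\Delta\|^2\le CE$, and
\[\|H\Delta+g(F)-g(\tilde F)\|\le C\|\Delta\|^2.\]
Hence \eqref{eq:mono} gives, almost everywhere,
\[\dot E=2\langle H\Delta,\dot\Delta\rangle+\langle\dot H\Delta,\Delta\rangle\le C\nu+CE .\]
Gr\"onwall's lemma yields $\|\Delta\|^2\le C\nu$. The paths are thus uniformly Cauchy and converge at the stated rate to a Lipschitz path $F^0$.

Summing the subgradient inequalities of an epoch gives, for any $u$,
\[\Phi(u)\ge\Phi(g(F^\nu))+\langle\dot F^\nu,u-g(F^\nu)\rangle-C\nu .\]
Integrate over any time interval and let $\nu\to0$, using that $\dot F^\nu\to\dot F^0$ weakly in $L^2$. The inequality holds for $F^0$ almost everywhere, without the error term. Taking $u$ in a countable dense set gives the inclusion. Two solutions satisfy \eqref{eq:mono} with right side $0$, so the same estimate proves uniqueness.
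\end{proof}

\begin{proof}[of Corollary \ref{cor:square}]
Here $g(F)-g(\tilde F)=-\Delta$ and $\Lambda=1$, so $\frac d{dt}\|\Delta\|^2\le4\nu(S^2+\tilde S^2)$. By Cauchy--Schwarz and Claim \ref{cl:bound}, $\int_0^\infty S^2\le m\|Y-F_0\|^2$, and likewise for $\tilde S$. Integrate and let the rate of the second run tend to $0$.
\end{proof}

\begin{proof}[of Proposition \ref{prop:sharp}]
Take a sample with the following empirical law: $Y$ is a uniform sign and $x_i=Y\epsilon_i$ for $i\le2M$, where the $\epsilon_i$ are signs of mean $1/2$, independent of each other and of $Y$. The features are centered, $\langle Y,x_i\rangle=1/2$, and $\langle x_i,x_j\rangle=1/4$ for $i\ne j$. All iterates have the form $F=\sum_ic_ix_i$, and
\[\langle Y-F,x_i\rangle=\tfrac12-\tfrac14\textstyle\sum_jc_j-\tfrac34c_i .\]
By induction, each of the first $M$ steps selects an unused feature and gives it a coefficient in $[3\nu/8,\nu/2]$. The other $M$ coefficients vanish. The limit does not depend on tie breaking, so by symmetry all its coefficients are equal. The Gram matrix is at least $\frac34I$. Pairing used with unused features, the squared distance is at least $\frac34\cdot\frac M2(3\nu/8)^2\ge\nu/25$.
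\end{proof}

\section{Qualitative analysis for greedy trees}
In this section $m=1$ and the learner is a greedy tree of depth $D\ge2$. Except in Corollary \ref{cor:logistic}, the loss is the square loss and $F_0$ is the sample mean.

\subsection{Binary feature setting}
Let the features take values in $\{-1,1\}^d$. The \emph{summary} of a sample or of a distribution is the pair $(w,y)$, where $w(x)$ is the mass of $x$ and $y(x)$ is the mean response at $x$. We only consider positive $w$. Open sets of summaries are understood in the product of the open simplex and $\RR^{2^d}$. We write $\langle u,v\rangle_w=\sum_xw(x)u(x)v(x)$.

The algorithm depends only on the summary. Its state is the residual $r=y-F$, and a step is $r\leftarrow r-\nu Pr$. The gain of a split of a node $A$ into $A^+$ and $A^-$ is
\[\frac{w(A^+)w(A^-)}{w(A)}\big(\mathbb E_w[r\mid A^+]-\mathbb E_w[r\mid A^-]\big)^2 .\]
It is smooth in $(w,r)$. At the root, the gain of a centered feature $x_i$ is $\langle r,x_i\rangle_w^2$.

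For a test distribution with summary $(w^\circ,y^\circ)$, the normalized excess risk is
\[\cE(F)=\|F-y^\circ\|_{w^\circ}^2\big/\mathrm{Var}_{w^\circ}(y^\circ).\]
It equals $0$ for the Bayes predictor and $1$ for the best constant.

\subsection{Main result}
\begin{theorem}\label{th:main}
Let $D\ge2$, $d=6D$ and $\eta\in(0,1/2)$. There are $T,\nu_0>0$ and a nonempty open set $\cO$ of summaries with the following property. Suppose that the summaries of the sample and of the test distribution belong to $\cO$. Then for every $\bar\nu\le\nu_0$ there are $\nu^+,\nu^-\in[\bar\nu/10,\bar\nu]$ such that
\[\cE\big(F^{\nu^+}(T)\big)\le\eta,\qquad\cE\big(F^{\nu^-}(T)\big)\ge1-\eta .\]
In particular $F^\nu(T)$ does not converge as $\nu\to0$.
\end{theorem}

\begin{corollary}\label{cor:iid}
Fix a distribution with bounded response and summary in $\cO$. For an i.i.d.\ sample of size $n$, the conclusion of Theorem \ref{th:main} holds with probability at least $1-c_1e^{-c_2n}$, where $c_1,c_2>0$, $T$ and $\nu_0$ do not depend on $n$.
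\end{corollary}
\begin{proof}
The set $\cO$ is open. Apply Hoeffding's inequality to the count and to the sum of responses at each of the $2^d$ points.
\end{proof}

The next corollary is proved in Appendix \ref{app:lemmas}.
\begin{corollary}\label{cor:logistic}
Theorem \ref{th:main} also holds for binary labels and the logistic loss, with $F_0=0$, Newton leaf values, and $y^\circ$ replaced in $\cE$ by the true logit. Splits may be chosen by the least squares gain \cite{friedman} or by the unpenalized second order gain \cite{xgboost}.
\end{corollary}

\subsection{Proof of the main result}
We first describe a switching system that is sensitive to $\log\nu$. We then construct data on which boosting behaves like this system.

\paragraph{A switching system.}
Let $L$ be a large numerical constant, $\beta\in(0,1)$ and $\varepsilon=\min(1/L,\beta/2)$. Six trees, numbered $0,\dots,5$, compete through scores $z_0,\dots,z_5$. The entry $N_{kj}$ of the following matrix is the intended velocity of $z_k-z_j$ while tree $j$ is used:
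\[
N=\begin{pmatrix}
0&1&1&-10&-\beta&-\beta\\
13L&0&-2&1&-\beta&-\beta\\
4L&1&0&-2&-\beta&-\beta\\
3L+\sqrt L&-2&1&0&-\beta&-\beta\\
13L+1&1&-1&2&0&-\beta\\
4L+1&2&1&-1&-\beta&0
\end{pmatrix}.
\]
\begin{assumption}\label{ass:switch}
On a closed Euclidean ball $U$, the vector fields $V_0,\dots,V_5$ and the gradients of the functions $z_0,\dots,z_5$ are bounded by $\Lambda$ and are $\Lambda$-Lipschitz. At each $r\in U$:
\begin{itemize}
\item the algorithm performs $r\leftarrow r+\nu V_j(r)$ for some $j$ maximizing $z_j(r)$;
\item $|\nabla(z_k-z_l)(r)\cdot V_j(r)-(N_{kj}-N_{lj})|\le\varepsilon/2$ for all $j,k,l$.
\end{itemize}
\end{assumption}
Let $U'$ be the concentric ball of half the radius. Define the gaps
\[p_k=z_k-z_0\quad(k=1,2,3),\qquad q_k=z_{k+3}-z_k\quad(k=1,2).\]
We consider initial points $r_0\in U'$ at which
\begin{equation}\label{eq:init}
p_1,p_2\in(-\delta^2,0),\qquad p_3\in(-2\delta,-\delta),\qquad q_1,q_2\in(-1.01\tau,-0.99\tau).
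\end{equation}

\begin{proposition}\label{prop:switch}
Let $L$ be a large enough numerical constant and let Assumption \ref{ass:switch} hold. Choose $\tau$, then $\delta$, then $\nu_0$ small enough, in terms of the previous choices, of $\varepsilon$, of $\Lambda$ and of the radius of $U$. Let $r_0\in U'$ satisfy \eqref{eq:init}. For each $\bar\nu\le\nu_0$ and each $j\in\{4,5\}$ there is $\nu\in[\bar\nu/10,\bar\nu]$ such that, in every run with rate $\nu$, the first of the trees $4,5$ to be used is $j$, and its first use occurs at a time in $[\tau/2,2\tau]$.
\end{proposition}

The proof is in Appendix \ref{app:greedy}. It follows the run through three stages.
\begin{enumerate}
\item Trees $0,1,2$ take turns in short epochs, as in an incremental method. This brings $z_0,\dots,z_3$ within $O(\nu)$ of a tie, from an open set of initial points.
\item Tree $3$ replaces tree $0$. Trees $3,1,2$ then alternate in blocks whose lengths roughly double. The tree in use at time $\tau$ depends on the number of doublings needed to go from scale $\nu$ to scale $\tau$, modulo three.
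\item Near time $\tau$ the gaps $q_1,q_2$ close. Tree $4$ takes over if tree $1$ is in use, and tree $5$ does if tree $2$ is in use.
\end{enumerate}

\paragraph{Realization by greedy trees.}
Arrange the features in six groups $(x_{j,1},\dots,x_{j,D})$, $j=0,\dots,5$, and put
\[\chi_{j,l}=x_{j,1}\cdots x_{j,l},\qquad s_j=\chi_{j,1}=x_{j,1}.\]
\emph{Tree $j$} splits on $x_{j,l}$ at every node of depth $l-1$. Its projection $P_j$ is the conditional expectation given group $j$. We set $V_j(r)=-P_jr$ and let $z_j(r)$ be the square root of the gain of $s_j$ at the root.

Let $\beta_4=1$, $\beta_j=\beta$ for $j\ne4$, and $T=\log(1/\beta)$. For a large parameter $B$ define
\[\bar w(x)=2^{-d}\Big(1+\sum_{k\ne j}\rho_{kj}\,s_k\chi_{j,2}\Big),\qquad\rho_{kj}=\frac{1-N_{kj}}{\beta_jB}.\]
For large $B$ this is a positive probability vector. It tends to the uniform one as $B\to\infty$, so the Gram matrix of the $\chi_{j,l}$ tends to the identity. There is therefore a unique $\bar r$ in their span with
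\[\langle\bar r,s_j\rangle_{\bar w}=1,\qquad\langle\bar r,\chi_{j,l}\rangle_{\bar w}=\beta_jB\quad(l\ge2).\]
For $j\in\{4,5\}$ and weights $\bar w$, the flow of $V_j$ from $\bar r$ is
\[r^j(u)=\bar r-(1-e^{-u})P_j\bar r,\qquad u\in[0,T].\]

\begin{claim}\label{cl:design}
For $B$ large enough and weights $\bar w$, the following hold.
\begin{enumerate}
\item[(a)] At $\bar r$, the root gain of each $s_k$ is $1$, all other root gains are $0$, and $\nabla z_k\cdot V_j=N_{kj}-1$.
\item[(b)] At $r^j(u)$ with $0<u\le T$, the unique best root split is $s_j$.
\item[(c)] At all points of the two arcs, for every $k$ and $1\le l<D$, the unique best split of a node obtained by fixing $x_{k,1},\dots,x_{k,l}$ is $x_{k,l+1}$.
\item[(d)] $\bar r$ is centered, $\|r^4(T)\|^2_{\bar w}<6\beta^2\|\bar r\|^2_{\bar w}$ and $\|r^5(T)\|^2_{\bar w}>(1-\beta^2)\|\bar r\|^2_{\bar w}$.
\end{enumerate}
\end{claim}
\begin{proof}
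Under $\bar w$ the monomial $s_k\chi_{j,2}$, $k\neq j$, has mean $\rho_{kj}$, and every other nonconstant multilinear monomial has mean $0$. Hence all features are centered and the monomials of group $j$ form an orthonormal basis of the range of $P_j$. It follows that $P_js_k=\rho_{kj}\chi_{j,2}$ for $k\ne j$, so that
\begin{equation}\label{eq:interaction}
\langle P_j\bar r,s_k\rangle_{\bar w}=1-N_{kj}\qquad\text{for all }j,k.
\end{equation}
Changing the signs of all the $s_j$ at once preserves $\bar w$ and the features $x_{k,l}$ with $l\ge2$. It changes the sign of $\bar r$ and of $P_j\bar r$. These functions are therefore centered and orthogonal to those features. This proves (a). By \eqref{eq:interaction},
\[\langle r^j(u),s_j\rangle_{\bar w}=e^{-u},\qquad\langle r^j(u),s_k\rangle_{\bar w}=e^{-u}-\beta(1-e^{-u})\quad(k\ne j).\]
The last quantity lies in $(0,e^{-u})$ for $0<u\le T$, which proves (b).

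As $B\to\infty$, $r^j(u)/B$ converges uniformly in $u$ to $\sum_kc_k\sum_{i\ge2}\chi_{k,i}$, where $c_j=\beta_je^{-u}$ and $c_k=\beta_k$ otherwise. Restrict this polynomial to a node as in (c). Its only term of degree one is $\pm c_kx_{k,l+1}$. Under uniform weights, the gain of $x_{k,l+1}$ is thus $2^{-l}c_k^2\geq2^{-D}\beta^4$ and all other gains vanish. Continuity gives (c).

The two ratios of squared norms in (d) converge to $6\beta^2/(1+5\beta^2)$ and $(1+4\beta^2+\beta^4)/(1+5\beta^2)$, which gives the strict inequalities.
\end{proof}

\begin{proof}[of Theorem \ref{th:main}]
Take $\beta=\sqrt{\eta/6}$, $L$ as in Proposition \ref{prop:switch}, and $B$ as in Claim \ref{cl:design}.

\emph{Local behavior.} By (a), (c) and continuity, for $(w,r)$ near $(\bar w,\bar r)$ the greedy tree is tree $j$ for some $j$ maximizing $z_j(r)$. The $z_j$ and $V_j$ are smooth in $(w,r)$ there. By (a), Assumption \ref{ass:switch} holds on a ball $U$ centered at $\bar r$, with the same $U$ and $\Lambda$ for all $w$ near $\bar w$.

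\emph{Trees $4$ and $5$ persist.} Let $u_0\in(0,T)$ be such that runs started in $U'$ stay in $U$ for time $2u_0$. Suppose that tree $j\in\{4,5\}$ is used at $r\in U'$. For small $\nu$, each step of this tree in $U$ increases every $z_j-z_k$, $k\neq j$, by at least $(\beta-\varepsilon)\nu>0$. So tree $j$ remains in use for time $u_0$ at least.

The Euler scheme for $V_j$ started at $r$ converges to $r^j$ uniformly on $[0,T]$ as $(w,r,\nu)\to(\bar w,\bar r,0)$. By (b) and (c), tree $j$ is the unique greedy tree on a neighborhood of the compact set $r^j([u_0,T])$, for all $w$ near $\bar w$. Thus for any $e>0$ there is $e'>0$ with the following property. If $\|w-\bar w\|$, $\|r-\bar r\|$ and $\nu$ are at most $e'$ and tree $j$ is used at $r$, then the run keeps using tree $j$, and its residual after a further time $u\le T$ is within $e$ of $r^j(u)$.

\emph{Choice of the data.} By (d), there is $e>0$ such that the following holds whenever $w^\circ$ is within $e$ of $\bar w$ and $y,y^\circ$ are within $e$ of $\bar r$:
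\begin{equation}\label{eq:risk}
\begin{aligned}
\|r-r^4(T)\|\le2e&\ \Longrightarrow\ \cE(y-r)\le\eta,\\
\|r-r^5(T)\|\le2e&\ \Longrightarrow\ \cE(y-r)\ge1-\eta .
\end{aligned}
\end{equation}
Fix this $e$ and the associated $e'$. Choose $\tau$ and then $\delta$ small, and put
\[y^*=\bar r-\tfrac{\delta^2}2(s_1+s_2+s_4+s_5)-\tfrac{3\delta}2s_3-\tau(s_4+s_5).\]
Under $\bar w$ the $s_k$ are orthonormal and $y^*$ is centered. For the summary $(\bar w,y^*)$ the initial residual is therefore $y^*$, and it satisfies \eqref{eq:init}. These conditions are open, so they hold on a small neighborhood $\cO$ of $(\bar w,y^*)$.

Let $\nu^+$ and $\nu^-$ be given by Proposition \ref{prop:switch} for $j=4$ and $j=5$. Tree $j$ is first used at a time $t_1\le2\tau$, at distance at most $\|r_0-\bar r\|+2\Lambda\tau$ from $\bar r$. If $\tau$, $\cO$ and $\nu_0$ are small enough, this distance is at most $e'$. The residual at time $T$ is then within $e$ of $r^j(T-t_1)$, hence within $2e$ of $r^j(T)$. We conclude by \eqref{eq:risk}.
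\end{proof}

\subsection{Discussion of the obtained result}
On the data of Theorem \ref{th:main}, boosting with the best tree of depth $D$ converges by Corollary \ref{cor:square}, although that learner is also discontinuous. The difference lies in how the tree is selected. An exact learner selects according to the quantity that it then reduces, which makes the update monotone. A greedy tree is selected by its root, while its lower levels can change the gains of competing roots in an arbitrary way. Indeed \eqref{eq:interaction} holds for any matrix $N$ with zero diagonal, so greedy boosting can locally reproduce the best response dynamics of any symmetric two player game.

Since $\cO$ is open, the failure cannot be removed by a tie breaking rule, a genericity assumption or a larger sample. The theorem also shows that the risk need not improve as the learning rate decreases, even asymptotically.

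The set $\cO$ and the threshold $\nu_0$ are small, and we make no claim about how frequent the effect is on real data. The result compares runs at a common time $T$. It does not address stopping times tuned separately for each $\nu$, or subsampling.

\section{Conclusion}
Boosting with exact learners is an incremental subgradient method and has a vanishing learning rate limit. For greedy trees of depth at least two, no such limit exists in general, so a continuous time theory that covers all data must modify the learner, as is done in \cite{dd1}. It remains to determine whether the row or column subsampling used in practice is enough to restore a limit, possibly only in distribution.

\begin{thebibliography}{99}
\bibitem{abbe} E. Abbe, E. Boix-Adser\`a, M. Brennan, G. Bresler, D. Nagaraj. The staircase property: how hierarchical structure can guide deep learning. NeurIPS, 2021.
\bibitem{bhs} M. Bena\"im, J. Hofbauer, S. Sorin. Stochastic approximations and differential inclusions. SIAM J. Control Optim. 44, 2005.
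\bibitem{cart} L. Breiman, J. Friedman, R. Olshen, C. Stone. Classification and Regression Trees. Wadsworth, 1984.
\bibitem{brezis} H. Br\'ezis. Op\'erateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert. North-Holland, 1973.
\bibitem{xgboost} T. Chen, C. Guestrin. XGBoost: a scalable tree boosting system. KDD, 2016.
\bibitem{dd1} C. Dombry, J.-J. Duchamps. Infinitesimal gradient boosting. arXiv:2104.13208.
\bibitem{dd2} C. Dombry, J.-J. Duchamps. A large-sample theory for infinitesimal gradient boosting. arXiv:2210.00736.
\bibitem{dd3} C. Dombry, J.-J. Duchamps. A functional central limit theorem for kernel gradient flow and infinitesimal gradient boosting. arXiv:2606.25494.
\bibitem{de} C. Dombry, Y. Esstafa. Behavior of linear L2-boosting algorithms in the vanishing learning rate asymptotic. arXiv:2012.14657.
\bibitem{drivas} T. Drivas, A. Mailybaev. `Life after death' in ordinary differential equations with a non-Lipschitz singularity. Nonlinearity 34, 2021.
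\bibitem{lars} B. Efron, T. Hastie, I. Johnstone, R. Tibshirani. Least angle regression. Ann. Statist. 32, 2004.
\bibitem{filippov} A. Filippov. Differential Equations with Discontinuous Righthand Sides. Kluwer, 1988.
\bibitem{freund} R. Freund, P. Grigas, R. Mazumder. A new perspective on boosting in linear regression via subgradient optimization and relatives. Ann. Statist. 45, 2017.
\bibitem{friedman} J. Friedman. Greedy function approximation: a gradient boosting machine. Ann. Statist. 29, 2001.
\bibitem{gh} A. Gaunersdorfer, J. Hofbauer. Fictitious play, Shapley polygons, and the replicator equation. Games Econom. Behav. 11, 1995.
\bibitem{hr} J. M. Harrison, M. Reiman. Reflected Brownian motion on an orthant. Ann. Probab. 9, 1981.
\bibitem{monotone} T. Hastie, J. Taylor, R. Tibshirani, G. Walther. Forward stagewise regression and the monotone lasso. Electron. J. Stat. 1, 2007.
\bibitem{lou} Y. Lou, R. Caruana, J. Gehrke. Intelligible models for classification and regression. KDD, 2012.
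\bibitem{mielke} A. Mielke, F. Theil. On rate-independent hysteresis models. NoDEA 11, 2004.
\bibitem{nedic} A. Nedi\'c, D. Bertsekas. Incremental subgradient methods for nondifferentiable optimization. SIAM J. Optim. 12, 2001.
\bibitem{nori} H. Nori, S. Jenkins, P. Koch, R. Caruana. InterpretML: a unified framework for machine learning interpretability. arXiv:1909.09223.
\bibitem{pauwels} E. Pauwels. Incremental without replacement sampling in nonconvex optimization. J. Optim. Theory Appl., 2021.
\bibitem{rosset} S. Rosset, J. Zhu, T. Hastie. Boosting as a regularized path to a maximum margin classifier. JMLR 5, 2004.
\bibitem{shapley} L. Shapley. Some topics in two-person games. In Advances in Game Theory, Princeton, 1964.
\bibitem{tibshirani} R. J. Tibshirani. A general framework for fast stagewise algorithms. JMLR 16, 2015.
\bibitem{zhao} P. Zhao, B. Yu. Stagewise Lasso. JMLR 8, 2007.
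\end{thebibliography}

\appendix
\section{Proofs for exact learners}\label{app:exact}
\begin{proof}[of Claim \ref{cl:bound}]
Every increment $h=Pg$ satisfies $\langle g,h\rangle=\|h\|^2$ and $\|h\|\le\|g\|$. For the square loss, a step decreases $\|g\|^2$ by $\nu(2-\nu)\|h\|^2\ge\nu\|h\|^2$. Summing gives the last assertion.

In general, put $R^2=2m(T+1)J(F_0)$. On the ball of radius $R+1$ around $F_0$, $g$ is bounded and Lipschitz. For small $\nu$, a step from the ball of radius $R$ ends in the larger ball and decreases $J$ by at least $\nu\|h\|^2/2$. Hence $\nu\sum\|h\|^2\le2J(F_0)$ up to and including that step. There are at most $m(T+1)/\nu$ steps, so by Cauchy--Schwarz the new point lies in the ball of radius $R$. Induction concludes.
\end{proof}

\begin{proof}[of Claim \ref{cl:main}]
Index the current epochs by learner. Learner $j$ is called at points $G_j,\tilde G_j$ and returns $h_j,\tilde h_j$. Monotonicity of $\partial\varphi_j$ gives
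\[\langle h_j-\tilde h_j,\,g(G_j)-g(\tilde G_j)\rangle\ge0.\]
Both $G_j$ and $F(t)$ have the form $F_K+\nu\sum_i\theta_ih_i$ with $\theta_i\in[0,1]$, so $\|G_j-F(t)\|\le\nu S$. Likewise $\|\tilde G_j-\tilde F(t)\|\le\nu\tilde S$. Therefore
\[\langle h_j-\tilde h_j,\,g(F)-g(\tilde F)\rangle\ge-(\|h_j\|+\|\tilde h_j\|)\,\Lambda\nu(S+\tilde S).\]
Sum over $j$.
\end{proof}

\section{Proofs for greedy trees}\label{app:greedy}
This appendix proves Proposition \ref{prop:switch}. Constants in $O(\cdot)$ are numerical and do not depend on $L$. Constants $C$ may depend on $L$ and $\Lambda$, but not on $\tau,\delta,\nu$. We take $\nu\le\delta^2$, and $\tau$ so small that runs stay in $U$ until time $10\tau$.

A \emph{restricted run} is one in which trees $4$ and $5$ are excluded from the competition. Any run coincides with a restricted run until it first uses one of these trees. The next three lemmas concern restricted runs started at $r_0$.

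For small $\nu$, a step of tree $j$ changes $(z_k-z_l)/\nu$ by $N_{kj}-N_{lj}$, up to an error of at most $\varepsilon\le1/L$. The increments of $\hat p_k=p_k/\nu$ are thus as follows, and the errors accumulated over $O(L)$ steps are $O(1)$.
\begin{equation}\label{eq:table}
\begin{array}{c|cccc}
&\text{tree }0&\text{tree }1&\text{tree }2&\text{tree }3\\\hline
\hat p_1&13L&-1&-3&11\\
\hat p_2&4L&0&-1&8\\
\hat p_3&3L+\sqrt L&-3&0&10
\end{array}
\end{equation}
Let $t_*$ be the time at which tree $3$ is first used, and $r_*$ the state at that time. In this appendix an \emph{epoch} starts at a use of tree $0$ and lasts until the next one, or until $t_*$.

\begin{lemma}\label{lem:epochs}
Each epoch consists of one step of tree $0$, then $a_1\geq0$ steps of tree $1$, then $a_2\geq0$ steps of tree $2$, with $a_1,a_2=O(L)$. There is an initial period during which $p_3\le-\delta/2$. After it, each epoch but the last increases $\hat p_3$ by at least $\sqrt L/2$. Moreover $t_*\le C\delta$ and, at $r_*$,
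\begin{equation}\label{eq:entry}
0\le z_3-z_2\le2\nu,\qquad z_3-z_1=\big(8L+O(\sqrt L)\big)\nu .
\end{equation}
\end{lemma}
\begin{proof}
The first step uses tree $0$. At the start of an epoch all $p_k\le0$, so after its first step all $\hat p_k\le14L$. Tree $k\in\{1,2\}$ requires $\hat p_k\ge0$ and lowers it by at least $1-\varepsilon$. After a step of tree $2$ we have $p_2>p_1$, so tree $1$ cannot follow. This gives the form of the epochs and the bounds on $a_1$ and $a_2$.

\emph{Initial period.} Let $\hat p$ and $\hat p'$ denote the values at the starts of two consecutive epochs. We have $\hat p_2'=\hat p_2+4L-a_2+O(1)$ and $\hat p_2'\le0$. If $a_2>0$ then also $\hat p_2'\ge-2$. Hence
\[\hat p_2'=\min(\hat p_2+4L,0)+O(1).\]
So after a time at most $C\delta^2$, all epochs start with $\hat p_2=O(1)$. In such an epoch $\hat p_2=4L+O(1)$ while tree $1$ is used. The steps of tree $1$ therefore bring the first coordinate to $\min(\hat p_1+13L,4L)+O(1)$. They are followed by $4L+O(1)$ steps of tree $2$, which gives
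\[\hat p_1'=\min(\hat p_1+L,-8L)+O(1).\]
Since $p_1\ge-C\delta^2$, after a further time at most $C\delta^2$ all epochs start with $(\hat p_1,\hat p_2)=(-8L,0)+O(1)$. This ends the initial period. During it $p_3$ moves by at most $C\delta^2$, so it stays in $(-3\delta,-\delta/2)$ and tree $3$ is not used.

\emph{Later epochs.} Suppose that an epoch starts with $\hat p_3=c\le0$. After its first step,
\[\hat p=(5L,\,4L,\,c+3L+\sqrt L)+O(1).\]
For large $L$ we have $\hat p_3<\hat p_2$, and tree $1$ preserves this. So $a_1=L+O(1)$. After $b$ further steps of tree $2$,
\[\hat p=(4L-3b,\,4L-b,\,c+\sqrt L)+O(1).\]
Tree $2$ continues while $\hat p_2>\max(0,\hat p_3)$ and cannot be used when $\hat p_2<0$. Hence $a_2=4L+O(\sqrt L)$. If tree $0$ comes next, then $\hat p_3'=c+\sqrt L+O(1)\geq c+\sqrt L/2$. As $p_3\le0$ at the start of every epoch, this can go on for a time at most $C\delta$. Otherwise tree $3$ comes next. Then $z_3-z_2$ is nonnegative and was nonpositive one step earlier, while $z_2-z_1=(2a_2+O(1))\nu$. This gives \eqref{eq:entry}.
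\end{proof}

The growth rate of the blocks in the second stage depends on $r_*$, and it is compounded over about $\log(1/\nu)$ blocks. We therefore need a quantitative comparison of $r_*$ across learning rates. We obtain it by treating each epoch as one perturbed step.

\begin{lemma}\label{lem:stable}
Two restricted runs with rates at most $\bar\nu\le\nu_0$ satisfy $\|r_*-\tilde r_*\|\le C\bar\nu$.
\end{lemma}
\begin{proof}
Consider a run with rate $\nu$ and epochs $0,\dots,K_*$. For $s\in[0,K_*\nu]$ let $r(s)$ be piecewise affine, with $r(K\nu)$ the state at the start of epoch $K$. For $k=1,2$ let $A_k(0)=0$ and let $A_k'$ equal, on $(K\nu,(K+1)\nu)$, the number $a_k$ of that epoch. Every iterate of the epoch is within $C\nu$ of $r(s)$, so
\begin{equation}\label{eq:epoch}
\big\|r'-V_0(r)-A_1'V_1(r)-A_2'V_2(r)\big\|\le C\nu .
\end{equation}
Compare the two runs on the common interval $[0,\bar s]$ where they are defined, noting that $\bar s\le C\delta$. Write $\Delta$ for differences between them and put
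\[d_k=\sup|\Delta A_k|,\qquad d_0=\sup\|\Delta r\|,\qquad e=\delta(d_0+d_1+d_2)+\bar\nu .\]
For any $C$-Lipschitz function $W$, integration by parts gives
\begin{align*}
\Delta\int_0^sA_k'W(r)={}&W(r(s))\,\Delta A_k(s)-\int_0^s\Delta A_k\,(W\circ r)'\\
&+\int_0^s\tilde A_k'\,\big(W(r)-W(\tilde r)\big).
\end{align*}
The two integrals on the right are bounded by $Ce$. Taking $W=V_k$ in \eqref{eq:epoch}, and noting that $V_0$ contributes at most $C\delta d_0$, we get
\begin{equation}\label{eq:d0}
d_0\le C(d_1+d_2)+Ce .
\end{equation}
Taking $W=\nabla p_i\cdot V_k$ and using \eqref{eq:table}, we get in the same way
\begin{align*}
|\Delta(p_2(r)+A_2)|&\le\varepsilon(d_1+d_2)+Ce,\\
|\Delta(p_1(r)+A_1)|&\le3d_2+\varepsilon(d_1+d_2)+Ce .
\end{align*}
For $k=1,2$ we have $p_k(r(s))\le C\nu$ throughout, and $p_k(r(s))\ge-C\nu$ in every epoch where tree $k$ is used. Lemma \ref{lem:reflect}, applied to both runs, gives $d_k\le\sup|\Delta(p_k(r)+A_k)|+C\bar\nu$. Hence
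\[d_1+d_2\le5\varepsilon(d_1+d_2)+Ce.\]
With \eqref{eq:d0} this yields $d_0+d_1+d_2\le Ce$. For small $\delta$ it follows that $d_0\le C\bar\nu$.

At $s=\bar s$ one run starts its last epoch, so it has $p_3\ge-C\bar\nu$. The other run then has $p_3\ge-C\bar\nu$ too. For small $\nu_0$ it is past its initial period, so by Lemma \ref{lem:epochs} it uses tree $3$ within a further time $C\bar\nu$. Thus $r_*$ and $\tilde r_*$ are both within $C\bar\nu$ of $r(\bar s)$.
\end{proof}

\begin{lemma}\label{lem:spiral}
Fix $\bar\nu\le\nu_0$. There are numbers $\Pi_0=1,\Pi_1,\Pi_2,\dots$ with $\Pi_{k+1}/\Pi_k\in[1.99,2.01]$ such that the following holds for every restricted run with rate $\nu\in[\bar\nu/10,\bar\nu]$. From time $t_*$ the run consists of consecutive blocks $k=0,1,2,\dots$, which use trees $3,1,2,3,1,2,\dots$ respectively. If block $k$ starts before time $2\tau$, its number of steps $\lambda_k$ satisfies
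\begin{equation}\label{eq:blocks}
0.99\le\frac{\lambda_k}{8L\,\Pi_k}\le1.01 .
\end{equation}
\end{lemma}
\begin{proof}
For $j\in\{1,2,3\}$ let $j^+$ and $j^-$ be its cyclic successor and predecessor. Put
\[\alpha_j=\nabla(z_{j^+}-z_j)\cdot V_j,\qquad\gamma_j=\nabla(z_j-z_{j^-})\cdot V_j .\]
On $U$ these functions are within $\varepsilon/2$ of $1$ and $2$ respectively.

Ignore tree $0$ for the moment. Suppose that block $k$ uses tree $j$ and starts with $0\le z_j-z_{j^-}\le2\nu$, as is the case for $k=0$ by \eqref{eq:entry}. This gap grows during the block. The block therefore ends when $z_{j^+}$ catches up, with $0\le z_{j^+}-z_j\le2\nu$. Since $(j^+)^+=j^-$, block $k+1$ lasts until it has closed the gap opened during block $k$, up to $O(\nu)$. Summing over the iterates of each block,
\begin{equation}\label{eq:balance}
\sum_{\text{block }k+1}\big(\alpha_{j^+}(r)+O(C\nu)\big)=\sum_{\text{block }k}\big(\gamma_j(r)+O(C\nu)\big)+O(1).
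\end{equation}
By \eqref{eq:entry}, $\lambda_0=8L+O(\sqrt L)$. By induction, $\lambda_{k+1}/\lambda_k=2+O(1/L)\in[1.99,2.01]$. In particular, a block that starts before $2\tau$ ends before $7\tau$, so the run stays in $U$.

We check that tree $0$ is indeed not used. The quantity $\max_k\hat p_k$ is nonnegative at $t_*$. It gains at least $9$ per step of tree $3$ and loses at most $1.01$ per step of trees $1$ and $2$. The two blocks following a block of tree $3$ are together at most $6.1$ times as long as that block. So the quantity stays positive.

Let $r_{\rm ref}$ be the point $r_*$ of one fixed restricted run with rate $\bar\nu$. If block $k$ uses tree $j$, define $\Pi_{k+1}/\Pi_k=\gamma_j(r_{\rm ref})/\alpha_{j^+}(r_{\rm ref})$. By geometric growth, the iterates of blocks $k$ and $k+1$ are within $C\nu\lambda_k$ of $r_*$. By Lemma \ref{lem:stable} and $\bar\nu\le10\nu$, they are also within $C\nu\lambda_k$ of $r_{\rm ref}$. So \eqref{eq:balance} gives
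\[\frac{\lambda_{k+1}}{\Pi_{k+1}}=\frac{\lambda_k}{\Pi_k}\Big(1+O(1/\lambda_k)+O(C\nu\lambda_k)\Big).\]
If block $k$ starts before $2\tau$, then $\sum_{i<k}1/\lambda_i=O(1/L)$ and $\sum_{i<k}\nu\lambda_i\le2\tau$. Therefore
\[\lambda_k=8L\,\Pi_k\big(1+O(L^{-1/2})+O(C\tau)\big).\]
Taking $L$ large and then $\tau$ small gives \eqref{eq:blocks}.
\end{proof}

\begin{proof}[of Proposition \ref{prop:switch}]
Let $i=j-3\in\{1,2\}$. The rates $\tau/(12L\Pi_k)$ start above $\nu_0$, tend to $0$, and have consecutive ratios at most $2.01$. Since $2.01^3<10$, three consecutive ones lie in $[\bar\nu/10,\bar\nu]$. Let $\nu$ be the one among them whose block $k$ uses tree $i$.

We have $\sum_{l<k}\Pi_l/\Pi_k\le1/0.99$. For small $\nu_0$ the index $k$ is large, so this sum is also at least $0.98$. Consider any restricted run with rate $\nu$. By \eqref{eq:blocks} and induction, blocks $0,\dots,k$ all start before
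\[C\delta+\frac{2\tau}3\cdot\frac{1.01}{0.99}\le0.7\tau .\]
Block $k$ ends after $\frac{2\tau}3\cdot0.99\cdot1.98\ge1.3\tau$. Hence at times in $[0.98\tau,1.04\tau]$, $z_i$ is the largest of $z_0,\dots,z_3$, and it exceeds both $z_{i^+}$ and $z_{i^-}$ by at least $0.2\tau$.

Each of the trees $0,\dots,3$ increases $q_1$ and $q_2$ at a velocity in $[0.99,1.01]$. By \eqref{eq:init}, both gaps are negative until time $0.98\tau$, positive from time $1.03\tau$, and at most $0.07\tau$ until time $1.04\tau$. An unrestricted run therefore first uses tree $4$ or $5$ at a time in $[0.98\tau,1.04\tau]$. At that time, with $i'=3-i$,
\[z_{i'+3}=z_{i'}+q_{i'}\le z_i-0.2\tau+0.07\tau<z_i.\]
So the tree used is $i+3=j$.
\end{proof}

\section{Lemmas and additional proofs}\label{app:lemmas}
The following is an approximate form of Skorokhod's reflection formula.
\begin{lemma}\label{lem:reflect}
Let $p,A$ be continuous on $[0,\bar s]$, with $A$ nondecreasing and $A(0)=0$. Let $c\ge0$. Suppose that $p\le c$, and that $A$ is constant on every interval where $p<-c$. Then for all $s$,
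\[\Big|A(s)-\max_{u\le s}\big(p(u)+A(u)\big)_+\Big|\le c .\]
\end{lemma}
\begin{proof}
The maximum lies in $[0,A(s)+c]$, which settles the case $A(s)=0$. Otherwise let $u>0$ be the first time with $A(u)=A(s)$. Then $A$ is not constant on any left neighborhood of $u$, so $p(u)\ge-c$. The maximum is thus at least $A(s)-c$.
\end{proof}

\begin{proof}[of Corollary \ref{cor:logistic}]
For a small $\sigma>0$, write the frequency of the label $1$ at $x$ as $\frac12+\frac\sigma4y(x)$. Write the predictor as $F=\sigma f$ and put $r=y-f$. Let $\psi_\sigma(f)=\frac2\sigma\tanh\frac{\sigma f}2$, which extends smoothly to $\psi_0(f)=f$. The mean negative gradient at $x$ is $\frac\sigma4(y-\psi_\sigma(f))$ and the second derivative is $\frac14\psi_\sigma'(f)$. On a leaf $A$, a Newton step changes $f$ by
\[\nu\,\frac{\sum_{x\in A}w\,(y-\psi_\sigma(f))}{\sum_{x\in A}w\,\psi_\sigma'(f)} .\]
Divide the least squares gains by $\sigma^2/16$, or the second order gains by $\sigma^2/4$. This does not change the selected splits. The rescaled gains and the fields $V_j$ are smooth in $(\sigma,w,y,r)$, and at $\sigma=0$ they equal those of the square loss.

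Beyond Claim \ref{cl:design}, the proof of Theorem \ref{th:main} uses only the smooth dependence of the gains and fields on the state and on the parameter $w$. It therefore applies with the parameter $(\sigma,w,y)$ near $(0,\bar w,\bar r)$. The initial residual is now $y$, which satisfies \eqref{eq:init} near $(0,\bar w,y^*)$. Finally, the true logit divided by $\sigma$ is $y^\circ+O(\sigma^2)$, so \eqref{eq:risk} applies to it. Fixing a small enough $\sigma>0$ gives the required open set.
\end{proof}

\end{document}
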